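# A Short Proof for 2-Stage Stochastic IPs with One Row

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 2-stage stochastic integer linear programs (ILPs) whose $n$ scenarios consist of one equation each and share the same first stage. The matrix and the right-hand side are non-negative, the variables are non-negative integers without upper bounds, and $\Delta$ is the largest matrix entry. Jansen, Pirotton, Tutas and Wambsganz (2025) showed that a feasible solution can be found in time $O(n\Delta^2\log\Delta)$ and an optimal one in time $O(n\cdot 3^\Delta)$.

We give a short, elementary proof of both results. One counting argument replaces the case distinction for feasibility, and one midpoint identity replaces the case distinction for optimality. The running times improve to $O(n\Delta^2)$ and $O(n\Delta^3+3^\Delta)$. They count arithmetic operations after zero and duplicate columns have been removed.

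**2012 ACM Subject Classification** Theory of computation → Fixed parameter tractability

**Keywords and phrases** 2-stage stochastic ILP, unbounded knapsack, periodicity, residue table

## 1 Introduction

An *integer linear program* (ILP) asks for $\max\{c^Tx : \mathcal Ax=b,\ x\in\mathbb Z_{\ge0}^N\}$. Its *feasibility* version asks for any non-negative integer solution of $\mathcal Ax=b$. Both versions are NP-hard, so one looks for matrices whose structure allows faster algorithms.

### Two-stage Integer Linear Programming

In a *2-stage stochastic* ILP, fixing the first-stage variables $x^{(0)}$ leaves $n$ independent programs, one per scenario. We consider the case in which each scenario is a single equation and the first stage enters all of them in the same way:

$$
\max\Big\{c^Tx \;:\; Ax^{(0)}+B_ix^{(i)}=b_i\ \text{ for } i=1,\dots,n,\quad x\in\mathbb Z_{\ge0}^{s+nt}\Big\}. \tag{♠}
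$$

The *blocks* are $A\in\mathbb Z_{\ge0}^{1\times s}$ and $B_i\in\mathbb Z_{\ge0}^{1\times t}$, and their largest entry is $\Delta\ge1$. We have $b\in\mathbb Z_{\ge0}^n$, while $c\in\mathbb Z^{s+nt}$ may have entries of either sign. The vectors $x$ and $c$ split into *bricks* $x^{(i)}$ and $c^{(i)}$ for $i=0,\dots,n$.

This is the problem of Jansen, Pirotton, Tutas and Wambsganz [13]. As in their analysis, arithmetic operations have unit cost, and zero and duplicate columns are removed beforehand (see Section 2).

### Our contribution

We reprove the two main theorems of [13]. For feasibility, we also save a logarithmic factor.

▶ **Theorem 1.** *In time $O(n\Delta^2)$, one can find a feasible solution of (♠) or decide that there is none.*

For optimality, Theorem 2 of [13] states the bounds $3^{O(\Delta)}\cdot\tilde O(n^2\Delta^2)$ and $O(n\cdot3^\Delta)$. We prove the second, which implies the first.

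▶ **Theorem 2.** *In time $O(n\cdot3^\Delta)$, one can find an optimal solution of (♠) or decide that the problem is infeasible or unbounded.*

A few more lines separate $n$ from the exponential term.

▶ **Corollary 3.** *Theorem 2 also holds with running time $O(n\Delta^3+3^\Delta)$.*

Both proofs are searches for the number $C=Ax^{(0)}$, and each rests on one observation.

- **Feasibility.** Every feasible $C$ lies in a certain arithmetic progression, and every term with $\Delta^2$ terms on either side of it is feasible. So the first $2\Delta^2+1$ terms decide the instance.
- **Optimality.** Let $L=\operatorname{lcm}(1,\dots,\Delta)$. Far from both ends of the range of $C$, the best profit at $C$ is the average of the best profits at $C-L$ and $C+L$. So the smallest optimal $C$ is close to an end.

| | Proof in [13] | This paper |
|---|---|---|
| Feasibility | three cases; fast subset sum algorithms [2, 14] | one list of candidates; Dijkstra's algorithm |
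| Optimality | three cases, the last with four subcases; a guessed residual capacity; fast knapsack algorithms [3, 14] | one list of candidates; the textbook knapsack recursion |

**Table 1** The structure and the subroutines of the two proofs.

### 1.1 Related Work

The closest work is [13], and we keep several of its ingredients: the reduction to $C$, the threshold $\Delta^2$, the sieve for the congruences, and the exchange of most efficient columns in portions given by a least common multiple. That paper imposes the congruences only when all blocks contribute more than $\Delta^2$. For optimality, it then branches on how the efficiency of the first stage compares with that of the second. The two observations above make these distinctions unnecessary. We use no result of [13] as a black box.

Our two lemmas about a single block are classical, and we include their proofs. Computing residue tables by shortest paths is due to Nijenhuis [18], and a quadratic bound on the Frobenius number goes back to Schur (see Brauer [1]). Residue tables are also examined in Appendix E.4 of [13], following a suggestion of Klein, but do not give a faster algorithm there. The periodicity of the knapsack function is due to Gilmore and Gomory [8]. The prefix-sum proof we give is folklore and appears in [13] as well. Rewriting a 2-stage program through the value functions of both stages is standard, see Kong, Schaefer and Hunsaker [16].

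General 2-stage ILPs are fixed-parameter tractable in the block dimensions and $\Delta$ [11, 15, 4], and under the ETH a doubly exponential dependence is necessary [12]. Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [5] allow large first-stage entries in the feasibility problem by guessing the residues of the first-stage variables. Eisenbrand and Rothvoss [7] extend this to optimization.

Most recently, Ligthart [17] showed that value functions of separable convex integer programs extend to convex functions on the translates of a suitable lattice. His proof starts from a midpoint inequality, of which our identity is an elementary one-row counterpart. For one row per block, his running time has the parameter dependence $2^{O(s\Delta+s^2\log s)}$. These results cover far more than (♠), but their stated bounds do not give Theorems 1 and 2.

### 1.2 Overview

Section 2 reduces the problem to the choice of $C$. Section 3 proves Theorem 1. Section 4, which is independent of Section 3, proves Theorem 2 and Corollary 3.

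## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $[k]_0=[k]\cup\{0\}$ and $B_0:=A$. A column of a block has a *weight*, its entry in the block, and a *profit*, its entry in $c$.

Let $m:=\min_{i\in[n]}b_i$. For an integer $C$, define the *loads*

$$
y_0(C):=C,\qquad y_i(C):=b_i-C\quad(i\in[n]).
$$

Since all blocks are non-negative, a vector $x\in\mathbb Z_{\ge0}^{s+nt}$ is feasible for (♠) exactly when there is a $C\in[m]_0$ with

$$
B_ix^{(i)}=y_i(C)\qquad\text{for all } i\in[n]_0. \tag{1}
$$

We call $C\in[m]_0$ *feasible* if such an $x$ exists. For fixed $C$, the $n+1$ equations in (1) have disjoint sets of variables. All loads are large when $C$ is far from both $0$ and $m$, because

$$
y_i(C)\ge\min\{C,\ m-C\}\qquad\text{for all } i\in[n]_0. \tag{2}
$$

**Preprocessing.** We delete all columns of weight zero. If one of them has positive profit, the problem is unbounded as soon as it is feasible. Among columns of equal weight in a block, we keep a most profitable one. This takes one pass over the input and leaves each block with at most $\Delta$ columns, whose weights lie in $[\Delta]$.

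A block with no columns left must have load $0$, which determines $C$. The searches below are then replaced by a test of this single value, using Lemma 4 or Lemma 6 for the non-empty blocks. We therefore assume that every block has a column.

**Cited facts.** Besides Euclid's algorithm and Bézout's identity, we use the following.

- Dijkstra's algorithm [6] finds shortest paths from one node in a digraph with $V$ nodes and $E$ arcs of non-negative length in time $O(V^2+E)$.
- The number $L:=\operatorname{lcm}(1,\dots,\Delta)$ satisfies $L<3^\Delta$ (Hanson [9]).
- For Corollary 3 only, $\ln L=(1+o(1))\Delta$ as $\Delta\to\infty$. This is a form of the prime number theorem [10, Chapter XXII].

## 3 Feasibility

We first treat a single block $B=(a_1,\dots,a_\ell)$. A number $y\in\mathbb Z_{\ge0}$ is *representable* if $Bx=y$ for some $x\in\mathbb Z_{\ge0}^\ell$.

▶ **Lemma 4** (cf. [1, 18])**.** *Every multiple $y\ge\Delta^2$ of $\gcd(B)$ is representable. After $O(\Delta^2)$ preparation time, one can test any $y\in\mathbb Z_{\ge0}$ for representability in time $O(1)$ and, if it is representable, find a representation in time $O(\Delta)$.*

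**Proof.** Consider the digraph on the residues modulo $a_1$ that has an arc $\rho\to\rho+a_j$ of length $a_j$ for every $\rho$ and $j$. The lengths of the walks from $0$ to $\rho$ are exactly the representable numbers congruent to $\rho$. Let $d(\rho)$ be the smallest of them, or $\infty$ if there is none. Since we may always add copies of $a_1$,

$$
y\text{ is representable}\iff y\ge d(y\bmod a_1).
$$

A shortest path together with copies of $a_1$ gives a representation. There are at most $\Delta$ nodes and $\Delta^2$ arcs, so Dijkstra's algorithm computes $d$ and the paths in time $O(\Delta^2)$.

If $\gcd(B)$ divides $y$, then $y=\sum_j z_ja_j$ for some integers $z_j$. Reducing each $z_j$ modulo $a_1$ gives a walk from $0$ to $y\bmod a_1$. A shortest such walk has fewer than $a_1$ arcs, so $d(y\bmod a_1)<\Delta^2$. This proves the first claim. ◀

Now let $g_i:=\gcd(B_i)$ and

$$
P:=\{C\in[m]_0 \;:\; g_i\text{ divides } y_i(C)\text{ for all } i\in[n]_0\}.
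$$

▶ **Lemma 5.** *If (♠) is feasible, then one of the $\min\{|P|,\,2\Delta^2+1\}$ smallest elements of $P$ is feasible.*

**Proof.** By (1), every feasible $C$ lies in $P$. This settles the claim if $|P|\le2\Delta^2+1$. Otherwise, let $C$ be the $(\Delta^2+1)$-th smallest element of $P$. It has at least $\Delta^2$ elements of $P$ on either side, so $\Delta^2\le C\le m-\Delta^2$. By (2), each load $y_i(C)$ is a multiple of $g_i$ that is at least $\Delta^2$. By Lemma 4, $C$ is feasible. ◀

▶ **Theorem 1.** *In time $O(n\Delta^2)$, one can find a feasible solution of (♠) or decide that there is none.*

**Proof.** We compute the $g_i$ and prepare Lemma 4 for all blocks in time $O(n\Delta^2)$.

Next, we find $P$ by the usual sieve for simultaneous congruences. The integers that satisfy the condition for $i=0$ form the class $g_0\mathbb Z$. Suppose that those satisfying the conditions for $0,\dots,i-1$ form a class $r+q\mathbb Z$. Whether $g_i$ divides $y_i(r+kq)$ depends only on $k\bmod g_i$, so we try $k=0,\dots,g_i-1$. If all attempts fail, then $P$ is empty. If $k$ succeeds, the new class is

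$$
r+kq+\operatorname{lcm}(q,g_i)\,\mathbb Z.
$$

This takes time $O(\Delta)$ per block, and $P$ is the intersection of the final class with $[m]_0$.

Finally, we test the at most $2\Delta^2+1$ candidates of Lemma 5, each in time $O(n)$. If one is feasible, Lemma 4 provides the bricks of a solution in time $O(n\Delta)$. Otherwise, (♠) is infeasible by Lemma 5. ◀

The sieve does not need long numbers. Once $q>m$, the only possible candidate is $r\bmod q$, and one may stop and test it directly.

## 4 Optimality

### 4.1 Periodicity

Again we start with a single block $B=(a_1,\dots,a_\ell)$, now with profits $c_1,\dots,c_\ell$. For $y\in\mathbb Z_{\ge0}$, let

$$
f(y):=\max\Big\{\sum_j c_jx_j \;:\; Bx=y,\ x\in\mathbb Z_{\ge0}^\ell\Big\},
$$

where $\max\emptyset=-\infty$. Let $w$ and $p$ be the weight and the profit of a *most efficient* column, that is, one that maximizes $c_j/a_j$.

▶ **Lemma 6** (cf. [8])**.** *We have*

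$$
f(y)=f(y-w)+p\qquad\text{for all } y\ge\Delta^2. \tag{3}
$$

*After $O(\Delta^3)$ preparation time, one can evaluate $f(y)$ for any $y\in\mathbb Z_{\ge0}$ in time $O(1)$ and, if it is finite, find a maximizer in time $O(\Delta^2)$.*

**Proof.** Adding a copy of the most efficient column shows $f(y)\ge f(y-w)+p$.

For the converse, we may assume that $f(y)$ is finite. Write a maximizer as a list of columns with repetitions. The list has at least $y/\Delta\ge\Delta\ge w$ entries. Among the total weights of its first $0,1,\dots,w$ entries, two are congruent modulo $w$. Hence some part of the list has weight $kw$ for an integer $k\ge1$, and its profit is at most $kp$ by the choice of $w$ and $p$. Replacing this part by $k-1$ copies of the most efficient column shows $f(y-w)\ge f(y)-p$.

For the algorithm, we tabulate $f(0)=0$ and

$$
f(y)=\max\{f(y-a_j)+c_j : a_j\le y\}\qquad(0<y<\Delta^2)
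$$

in time $O(\Delta^3)$, storing a maximizing index for each finite entry. For $y\ge\Delta^2$, let $k:=\lfloor(y-\Delta^2)/w\rfloor+1$. Then $0\le y-kw<\Delta^2$, and (3) gives $f(y)=f(y-kw)+kp$. A maximizer is obtained by following the stored indices and, if $y\ge\Delta^2$, adding $k$ copies of the most efficient column. ◀

Let $f_i$, $w_i$ and $p_i$ denote these objects for the block $B_i$ with profits $c^{(i)}$. By (1), solving (♠) amounts to maximizing

$$
F(C):=\sum_{i=0}^n f_i\big(y_i(C)\big)\qquad\text{over } C\in[m]_0.
$$

Recall that $L=\operatorname{lcm}(1,\dots,\Delta)$.

▶ **Lemma 7.** *If (♠) is feasible, then the smallest maximizer $C$ of $F$ satisfies $\min\{C,\,m-C\}<\Delta^2+L$.*

**Proof.** Suppose not. Then $C\pm L\in[m]_0$, and by (2) every load $y=y_i(C)$ is at least $\Delta^2+L$. Since $w_i$ divides $L$, repeated use of (3) gives

$$
f_i(y\pm L)=f_i(y)\pm\frac{L}{w_i}\,p_i .
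$$

The loads $y_i(C-L)$ and $y_i(C+L)$ are $y-L$ and $y+L$ in some order. Adding both equations and summing over $i$ therefore yields

$$
F(C-L)+F(C+L)=2F(C).
$$

But $F(C)$ is finite, and the choice of $C$ gives $F(C-L)<F(C)$ and $F(C+L)\le F(C)$. This is a contradiction. ◀

### 4.2 The Algorithm

▶ **Theorem 2.** *In time $O(n\cdot3^\Delta)$, one can find an optimal solution of (♠) or decide that the problem is infeasible or unbounded.*

**Proof.** We prepare Lemma 6 for all blocks in time $O(n\Delta^3)$. We then evaluate $F$ at the at most $2(\Delta^2+L)$ numbers $C\in[m]_0$ with $\min\{C,m-C\}<\Delta^2+L$, each in time $O(n)$.

If all values are $-\infty$, the problem is infeasible by Lemma 7. Otherwise, we report unboundedness if a deleted zero column had positive profit. If none had, the best $C$ found is optimal by Lemma 7, and Lemma 6 provides the bricks in time $O(n\Delta^2)$. The total time is $O(n(\Delta^3+L))$, which is $O(n\cdot3^\Delta)$ because $L<3^\Delta$. ◀

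This completes the proof of the two main theorems. For the corollary, we evaluate $F$ faster by merging the scenarios that have the same period.

▶ **Corollary 3.** *Theorem 2 also holds with running time $O(n\Delta^3+3^\Delta)$.*

**Proof.** For $w\in[\Delta]$ and $z\in\mathbb Z_{\ge0}$, let

$$
I_w:=\{i\in[n] : w_i=w\},\qquad G_w(z):=\sum_{i\in I_w}f_i(b_i-m+z).
$$

Since $b_i\ge m$, equation (3) gives $G_w(z)=G_w(z-w)+\sum_{i\in I_w}p_i$ for $z\ge\Delta^2$. We compute these sums of profits and tabulate all $G_w$ for $z<\Delta^2$ in total time $O(n\Delta^2+\Delta^3)$. As in Lemma 6, any value $G_w(z)$ is then available in time $O(1)$. Hence

$$
F(C)=f_0(C)+\sum_{w\in[\Delta]}G_w(m-C)
$$

can be evaluated in time $O(\Delta)$, and the algorithm of Theorem 2 runs in time $O(n\Delta^3+\Delta L)$. Finally, $\Delta L=e^{(1+o(1))\Delta}=O(3^\Delta)$. ◀

## 5 Conclusion

Both versions of (♠) can be solved by testing one explicit list of values for $Ax^{(0)}$. For feasibility, the list is the beginning of an arithmetic progression. For optimality, it consists of the two ends of the interval $[0,m]$. The proofs rely on the blocks being non-negative and on the absence of upper bounds.

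We have not revisited the lower bounds of [13]. Under the ETH, that paper gives a lower bound of $2^{\delta\Delta^{1/2-\varepsilon}}$ for the optimality problem, for some $\delta,\varepsilon>0$. Our results leave open the gap between this bound and the $2^{O(\Delta)}$ upper bound.

## References

1. Alfred Brauer. On a problem of partitions. *Amer. J. Math.*, 64(1):299–312, 1942.
2. Karl Bringmann. A near-linear pseudopolynomial time algorithm for subset sum. In *SODA*, pages 1073–1084, 2017.
3. Timothy M. Chan and Qizheng He. More on change-making and related problems. *J. Comput. Syst. Sci.*, 124:159–169, 2022.
4. Jana Cslovjecsek, Friedrich Eisenbrand, Michał Pilipczuk, Moritz Venzin, and Robert Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. In *ESA*, pages 33:1–33:14, 2021.
5. Jana Cslovjecsek, Martin Koutecký, Alexandra Lassota, Michał Pilipczuk, and Adam Polak. Parameterized algorithms for block-structured integer programs with large entries. In *SODA*, pages 740–751, 2024.
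6. Edsger W. Dijkstra. A note on two problems in connexion with graphs. *Numer. Math.*, 1:269–271, 1959.
7. Friedrich Eisenbrand and Thomas Rothvoss. A parameterized linear formulation of the integer hull. In *SODA*, 2026. arXiv:2501.02347.
8. Paul C. Gilmore and Ralph E. Gomory. The theory and computation of knapsack functions. *Oper. Res.*, 14(6):1045–1074, 1966.
9. Denis Hanson. On the product of the primes. *Canad. Math. Bull.*, 15(1):33–37, 1972.
10. G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 6th edition, 2008.
11. Raymond Hemmecke and Rüdiger Schultz. Decomposition of test sets in stochastic integer programming. *Math. Program.*, 94(2–3):323–341, 2003.
12. Klaus Jansen, Kim-Manuel Klein, and Alexandra Lassota. The double exponential runtime is tight for 2-stage stochastic ILPs. *Math. Program.*, 197(2):1145–1172, 2023.
13. Klaus Jansen, Lis Pirotton, Malte Tutas, and Corinna Wambsganz. A parameterized algorithm for 2-stage stochastic IPs with one row. Bericht Nr. 2503, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, September 2025.
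14. Klaus Jansen and Lars Rohwedder. On integer programming, discrepancy, and convolution. *Math. Oper. Res.*, 48(3):1481–1495, 2023.
15. Kim-Manuel Klein. About the complexity of two-stage stochastic IPs. *Math. Program.*, 192(1):319–337, 2022.
16. Nan Kong, Andrew J. Schaefer, and Brady Hunsaker. Two-stage integer programs with stochastic right-hand sides: a superadditive dual approach. *Math. Program.*, 108:275–296, 2006.
17. Koen Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
18. Albert Nijenhuis. A minimal-path algorithm for the "money changing problem". *Amer. Math. Monthly*, 86(10):832–835, 1979.
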